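# The Butterfly Relaxation and a Sharp Complexity Threshold for Affine Complementarity Constraints with One Degree of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract** The butterfly relaxation of Dussault, Haddou and Migot has A-stationary limits, and M-stationary limits when the initial slope $\kappa$ of its wings tends to zero. We ask what a fixed slope guarantees, and how hard that guarantee is to meet. Under MPCC-MFCQ we find the optimal cone of limit multipliers. It is a cone $A_\kappa$ for exact KKT points with $\kappa\le1$, and a cone $C_1$ for approximate KKT points with $\kappa<1$ and a tolerance fixed in advance. We then consider convex quadratic programs with $q$ affine complementarity constraints in $q+1$ variables, assuming a bounded feasible set, MPCC-LICQ and a known feasible point. For every $\kappa>1$, complementary pivoting finds an $A_\kappa$-stationary point in polynomial time. For every $\kappa\le1$ the problem is complete for $\mathrm{PLS}\cap\mathrm{PPADS}$, even with a linear objective, and so is finding a $C_1$-stationary point. The threshold is the slope at which the wings begin to cross.

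## 1 Introduction

Our subject is the mathematical program with complementarity constraints (MPCC)

$$\min_{x\in\mathbb R^n} f(x)\ \text{ s.t. }\ g(x)\le0,\ h(x)=0,\ 0\le G(x)\perp H(x)\ge0, \tag{1}$$

with continuously differentiable data and $G,H:\mathbb R^n\to\mathbb R^q$.

The W-, A-, C-, M- and S-stationarity conditions for (1) differ only in the cone allowed for the multipliers of a pair with $G_i=H_i=0$; see [6, 20], and [8] for further cones. Relaxation methods are usually ranked by the condition that their limits satisfy. The scheme of Scholtes [21] gives C-stationarity. Those of Kadrani, Dussault and Benchakroun [10] and of Kanzow and Schwartz [11] give M-stationarity, but only W-stationarity when the sub-problems are solved approximately [12].

Dussault, Haddou and Migot [2] enlarge the two complementarity half-axes to two wings,

$$H_i\le t_2\theta(G_i/t_1)\quad\text{or}\quad G_i\le t_2\theta(H_i/t_1),$$

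with $\theta$ concave. We call the initial slope $\kappa=t_2\theta'(0)/t_1$ the *opening* of this butterfly. The wings cross when $\kappa>1$. The theory in [2] assumes $\kappa<1$, while the experiments also use $\kappa=1$. Limits are shown there to be A-stationary, and M-stationary if $\kappa\to0$.

A-stationarity is a cheap guarantee. For affine data, one gets it by fixing a vanishing function in each pair and solving one linear program. A butterfly of fixed opening does better.

*Example 1* For $\beta\ge0$, the origin is an A-stationary point of

$$\min_{x\in\mathbb R^2}\ -x_1+\beta x_2\ \text{ s.t. }\ x_1\le1,\ 0\le x_1\perp x_2\ge0,$$

and it is never a local minimizer. A KKT point on a wing near the origin needs the wing to have slope $\beta$ there. Hence a butterfly of opening $\kappa\le1$ avoids the origin whenever $\beta>\kappa$.

This leads to a scale of cones $A_\kappa$ running from M- to A-stationarity, and a parallel scale $C_\kappa$ from C- to W-stationarity. Where along these scales does stationarity become easy to compute? We answer this for affine complementarity systems with one degree of freedom, the setting of Lemke's method [15]. Our results are as follows.

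1. Under MPCC-MFCQ, limits of exact KKT points of butterflies of opening $\kappa\le1$ are $A_\kappa$-stationary. For $\kappa<1$, limits of approximate KKT points are $C_1$-stationary under a tolerance that, unlike the one in [2, Theorem 6], does not depend on the iterates. Both cones are optimal.
2. For a convex objective on a bounded system with one degree of freedom satisfying MPCC-LICQ, and for $\kappa>1$, an $A_\kappa$-stationary point is reached in at most $\log\Delta/\log\kappa$ pivots. Here $\Delta$ is a ratio of determinants, and the bound is sharp.
3. For such systems with a convex quadratic objective and a given feasible point, finding an $A_\kappa$- or $C_\kappa$-stationary point is polynomial if $\kappa>1$ and complete for $\mathrm{SOPL}=\mathrm{PLS}\cap\mathrm{PPADS}$ if $\kappa\le1$.
4. The hardness passes to a single, approximately solved butterfly sub-problem with exponentially small parameters.

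Pivoting and branch methods for MPCC [3, 9, 18] come with finite termination results, and Lemke paths can be exponentially long [17]. Fearnley, Gordon, Mehta and Savani [5] used Lemke's parameter as a potential for P-matrix problems, and our proof of membership in SOPL follows their idea. Finding a KKT point of a box-constrained quadratic program is complete for the subclass $\mathrm{PLS}\cap\mathrm{PPAD}$ [4]. Bounding a number of basis exchanges by the geometric change of a determinant is a classical device; see Knuth [13]. To our knowledge, its link with MPCC multipliers and the resulting threshold are new.

Section 2 fixes the definitions, and Section 3 estimates the multipliers of one butterfly. Section 4 proves the four results. Section 5 lists open questions, and the appendix proves a technical lemma.

## 2 Preliminaries

### 2.1 Stationarity

A point and multipliers of a non-linear program form an *$\epsilon$-KKT point* if the inequality multipliers are non-negative and the following are at most $\epsilon$ in the maximum norm: the gradient of the Lagrangian, the constraint violations, and the product of each inequality with its multiplier.

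For $x$ in the feasible set $\mathcal Z$ of (1), a pair $i$ is *biactive* if $G_i(x)=H_i(x)=0$. The point $x$ is *W-stationary* if

$$\nabla f+\sum\lambda_i^g\nabla g_i+\sum\lambda^h_i\nabla h_i-\sum\lambda_i^G\nabla G_i-\sum\lambda_i^H\nabla H_i=0 \tag{2}$$

at $x$, where $\lambda^g\ge0$ and only functions vanishing at $x$ have non-zero multipliers. MPCC-LICQ means that the gradients of the constraint functions vanishing at $x$ are linearly independent. MPCC-MFCQ means that they satisfy no non-trivial linear relation with $\lambda^g\ge0$.

**Definition 1** Let $K\subseteq\mathbb R^2$. A point is *$K$-stationary* if it is W-stationary with $(\lambda_i^G,\lambda_i^H)\in K$ for every biactive $i$. For $\kappa\ge0$, put

$$A_\kappa:=\mathbb R^2_+\cup\{(\alpha,\beta):\alpha\beta\le0,\ \max(\alpha,\beta)\le\kappa|\min(\alpha,\beta)|\},\qquad C_\kappa:=A_\kappa\cup\mathbb R^2_-.$$

The cones $\mathbb R_+^2$, $A_0$ and $C_0$ give S-, M- and C-stationarity. The unions $\bigcup_\kappa A_\kappa$ and $\bigcup_\kappa C_\kappa$ give A- and W-stationarity. Note that

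$$C_1=\mathbb R^2_+\cup\{(\alpha,\beta):\alpha+\beta\le0\}.$$

### 2.2 Search Problems

The programs with one degree of freedom are

$$\min_{x\in\mathbb R^{q+1}}f(x)\ \text{ s.t. }\ 0\le G(x)\perp H(x)\ge0,\qquad G,H\text{ affine}. \tag{3}$$

We call (3) *regular* if $\mathcal Z$ is bounded and MPCC-LICQ holds throughout $\mathcal Z$.

**Definition 2** The input of $\mathrm{Stat}(K)$ is a program (3) with rational data and convex quadratic $f$, together with a rational feasible point. The output is a $K$-stationary point or a certificate that (3) is not regular. A certificate is a feasible half-line or a feasible point violating MPCC-LICQ.

The class SOPL consists of the search problems that reduce in polynomial time to *Sink-of-Potential-Line*. In that problem, circuits compute the successor, predecessor and integer potential of each node of a directed graph with in- and out-degrees at most one. The potential increases along arcs. Given a source, one must find a sink, that is, a node with a predecessor and no successor.

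We use two facts from [7, Theorem 2 and Remark 1]. First, $\mathrm{SOPL}=\mathrm{PLS}\cap\mathrm{PPADS}$. Second, the problem remains complete if the potential increases by exactly one along each arc.

## 3 The Butterfly Relaxation and Its Opening

Let $\theta$ be concave, non-decreasing and continuously differentiable on $[0,\infty)$, with $\theta(0)=0$ and limit $1$ at infinity. For $t_1,t_2>0$, put $\vartheta(w)=t_2\theta(w/t_1)$ if $w\ge0$ and $\vartheta(w)=\kappa w$ if $w<0$. Define

$$F_1=v-\vartheta(u),\quad F_2=u-\vartheta(v),\quad \Phi(u,v)=\begin{cases}F_1F_2,&F_1+F_2\ge0,\\-\frac12(F_1^2+F_2^2),&\text{otherwise.}\end{cases}$$

For $\bar t\ge0$, the sub-problem $(R_{t,\bar t})$ of [2] replaces each complementarity constraint of (1) by

$$G_i(x)\ge-\bar t,\qquad H_i(x)\ge-\bar t,\qquad\Phi(G_i(x),H_i(x))\le0.$$

If $\eta^G,\eta^H,\eta$ are the multipliers of these constraints, the pair contributes to (2) the multiplier

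$$\lambda=(\lambda^G,\lambda^H)=(\eta^G,\eta^H)-\eta\nabla\Phi. \tag{4}$$

**Lemma 1** *Let $(u,v)$ be the value of a pair at an $\epsilon$-KKT point of $(R_{t,\bar t})$. Then $\min(u,v)\le t_2+\sqrt\epsilon$. Moreover:*

*(a) If $\epsilon=0$ and $\kappa\le1$, then $\lambda\in A_\kappa$. In this case put $\delta=0$.*

*(b) If $\bar t>0$ and $\kappa<1$, then $\operatorname{dist}_\infty(\lambda,C_1)\le8\delta$, where $\delta=\epsilon/((1-\kappa)\bar t)$.*

*In both cases, if $v>0$ and $v\ge\max(|u|,\bar t)$, then*

$$|\lambda^H|\le(t_2/v)|\lambda^G|+8\delta, \tag{5}$$

*and the symmetric statement holds.*

***Proof*** If $\min(u,v)>t_2+\sqrt\epsilon$, then $F_1,F_2>\sqrt\epsilon$ and $\Phi>\epsilon$, which is excluded.

By symmetry assume $v\ge u$, so that $F_1\ge F_2$. We have $\nabla F_1=(-\vartheta'(u),1)$ and $\nabla F_2=(1,-\vartheta'(v))$. Concavity gives

$$0\le\vartheta'(v)\le\vartheta'(u)\le\kappa,\qquad F_1+F_2\ge(1-\kappa)(u+v),$$

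and $\vartheta'(v)\le t_2/v$ if $v>0$.

(a) If $\eta\nabla\Phi=0$, then $\lambda\ge0$, with $\lambda^H=0$ when $v>0$. Otherwise $F_2=0<F_1$. This forces $v>0$, since $v\le0$ would give $F_1=(1-\kappa^2)v\le0$. Hence $u=\vartheta(v)>0$, both $\eta^G$ and $\eta^H$ vanish, and $\lambda=\eta F_1(-1,\vartheta'(v))$. Both claims follow.

(b) Put $\rho=\max(|u|,|v|)$, so that $\max(|F_1|,|F_2|)\ge(1-\kappa)\rho$. There are three cases.

*Case 1: $\rho\le\bar t/2$.* Then $\eta^G,\eta^H\le2\delta$. Both formulas for $\Phi$ give $\nabla\Phi=\alpha_1\nabla F_1+\alpha_2\nabla F_2$ with $\alpha_2\ge|\alpha_1|$. The coordinates of $\nabla\Phi$ therefore add up to

$$\alpha_1(1-\vartheta'(u))+\alpha_2(1-\vartheta'(v))\ge0,$$

so $-\eta\nabla\Phi\in C_1$.

*Case 2: $\rho>\bar t/2$ and $F_1+F_2<0$.* From $|\eta\Phi|\le\epsilon$ we get $\eta\max(|F_1|,|F_2|)\le4\delta$. So $\lambda$ is within $8\delta$ of $\mathbb R^2_+$.

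*Case 3: $\rho>\bar t/2$ and $F_1+F_2\ge0$.* Then $v\ge0$, so $\eta^H\le\delta$. Also $F_1\ge(1-\kappa)\bar t/2$, so $\eta|F_2|\le2\delta$. If $u\le-\bar t/2$, then $F_2\le-\bar t/2$ and $\eta F_1\le2\delta$, so $\lambda$ is within $5\delta$ of $(\eta^G,0)$. Otherwise $\eta^G\le2\delta$, and $\lambda$ is within $4\delta$ of $\eta F_1(-1,\vartheta'(v))$.

The hypothesis of (5) puts us in Case 3, where both alternatives imply (5). □

## 4 Theoretical Properties

### 4.1 Convergence

**Theorem 1** *Let $t_k,\bar t_k\to0$, with openings $\kappa_k\le1$ converging to $\kappa$. Let $x^k\to x^*$ be $\epsilon_k$-KKT points of $(R_{t_k,\bar t_k})$, and assume MPCC-MFCQ at $x^*$.*

*(a) If $\epsilon_k=0$, then $x^*$ is $A_\kappa$-stationary.*

*(b) If $\kappa<1$, $\bar t_k>0$ and $\epsilon_k=o(\bar t_k)$, then $x^*$ is $C_1$-stationary.*

***Proof*** Lemma 1 shows that $x^*\in\mathcal Z$. With the multipliers $\lambda^k$ given by (4), equation (2) holds at $x^k$ up to $\epsilon_k$. By (5) and approximate complementarity for $g$, the multiplier of any function not vanishing at $x^*$ is $o(1+\|\lambda^k\|)$.

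If $\{\lambda^k\}$ were unbounded, a limit point of $\lambda^k/\|\lambda^k\|$ along an unbounded subsequence would contradict MPCC-MFCQ. So a subsequence converges to a multiplier of $x^*$. Lemma 1 places its biactive components in the stated cone. □

No smaller closed cone can be used in either part.

*Example 2* Minimize $\alpha u+\beta v$ subject to $0\le u\perp v\ge0$. The multiplier at the origin is $(\alpha,\beta)$. If it is non-negative, then $(-\bar t,-\bar t)$ is a KKT point.

For (a), fix the opening $\kappa\in(0,1]$ and let $\alpha=-1$, $0<\beta<\kappa$. The wing has slope $\beta$ at $v=wt_1$, for some $w>0$ independent of $t_1$. Then $(\vartheta(v),v)$ is a KKT point tending to the origin. For $\kappa=0$, use the objective $-u+v^2$ and the point where $\vartheta'(v)=2v$.

For (b), let $\alpha+\beta<0$ and fix any $t$ of opening less than one. Write $-(\alpha,\beta)=\alpha_1\nabla F_1(0)+\alpha_2\nabla F_2(0)$, so that $\alpha_1+\alpha_2>0$. For small $\sigma>0$, take $\eta=1/\sigma$ and the point near the origin where $(F_1,F_2)=\sigma(\alpha_2,\alpha_1)$. This is an $\epsilon$-KKT point with $\epsilon\to0$ as $\sigma\to0$. Hence $C_1$ cannot be improved, however fast the positive tolerances decrease.

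*Remark 1* Values $\kappa>1$ arise from S-shaped wings. Take $\bar t=0$, $t_1=t_2$ and $\theta(w)=w^6/(1+w^6)$. The wings do not cross, and a KKT point on a wing still has $\lambda$ proportional to $(-1,\vartheta'(v))$ or its mirror image. The relevant $\kappa$ is now $\max\theta'\ge3/2$.

### 4.2 A Determinant Potential for $\kappa>1$

Let (3) be regular. A *branch* selects one function from each pair and consists of the feasible points where the selected functions vanish. We call the non-empty branches *edges*, and the feasible points with a biactive pair *vertices*. If $a_1,\dots,a_q$ are the gradients selected by an edge $e$, put

$$D(e,x):=|\det(\nabla f(x),a_1,\dots,a_q)|.$$

Expanding by cofactors gives $D(e,x)=|\nabla f(x)^Td_e|$, where $d_e\ne0$ is orthogonal to $a_1,\dots,a_q$.

**Lemma 2** *Every edge is a segment joining two vertices. Every vertex $x$ has exactly one biactive pair $i$ and a unique multiplier. It is an endpoint of exactly two edges: $e_G$, on which $G_i$ grows, and $e_H$, on which $H_i$ grows. The derivatives of $f$ at $x$ along these edges, with respect to $G_i$ and $H_i$, are $\lambda_i^G$ and $\lambda_i^H$. Moreover, for some $V>0$,*

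$$D(e_G,x)=V|\lambda_i^G|,\qquad D(e_H,x)=V|\lambda_i^H|. \tag{6}$$

***Proof*** By regularity, an edge is a bounded polyhedron contained in a line, and a further function vanishes at each endpoint. At a vertex, MPCC-LICQ leaves room for only one biactive pair, and the $q+1$ vanishing functions form an affine coordinate system. In these coordinates $\mathcal Z$ is locally the union of the non-negative $G_i$- and $H_i$-axes, and the multipliers are the partial derivatives of $f$.

Substituting (2) into $D$ gives (6), with $V$ the absolute determinant of the $q+1$ active gradients. □

> **Algorithm 1:** Descent by complementary pivoting.
>
> **Data:** a feasible point; $\kappa\ge0$.
> 1. Choose an edge $e$ containing the point.
> 2. Compute a minimizer $x$ of $f$ on $e$.
> 3. If $x$ is $A_\kappa$-stationary, return $x$.
> 4. Pivot: replace $e$ by the other edge at $x$, and go to 2.

Let $\Delta$ be the ratio of the largest to the smallest non-zero value of $D(e,x)$, over all edges $e$ and their endpoints $x$. Put $\Delta=1$ if there is no such value.

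**Theorem 2** *Let (3) be regular, $f$ convex and $\kappa>1$. Algorithm 1 returns an $A_\kappa$-stationary point after at most $\log\Delta/\log\kappa$ pivots. If $f$ is quadratic and the data are rational, $\log\Delta$ is polynomially bounded in the input size.*

***Proof*** A minimizer in the relative interior of an edge is S-stationary, so pivots occur only at vertices. Let the $k$-th pivot, at $x^k$, replace $e_{k-1}$ by $e_k$.

Since $x^k$ minimizes $f$ on $e_{k-1}$, the multiplier $\alpha$ belonging to that edge is non-negative. Since $x^k$ is not $A_\kappa$-stationary, the other multiplier $\beta$ is negative and $\alpha>\kappa|\beta|$. By (6),

$$0<\kappa D(e_k,x^k)<D(e_{k-1},x^k).$$

If another pivot follows, $x^{k+1}$ is the other endpoint of $e_k$. By convexity, the derivative of $f$ from $x^k$ to $x^{k+1}$ is non-decreasing and non-positive. Hence $D(e_k,x^{k+1})\le D(e_k,x^k)$. After $N\ge1$ pivots we obtain

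$$0<\kappa^ND(e_N,x^N)<D(e_0,x^1),$$

so $\kappa^N<\Delta$. For rational quadratic data, Cramer's rule shows that the vertices and the numbers $D(e,x)$ have polynomial size. □

The next example shows that the bound is sharp, and that no polynomial bound holds at $\kappa=1$. It adapts the iterated reflections of Ben-Tal and Nemirovski [1].

*Example 3* In the $(X,Y)$-plane, consider either of the following sets of data, with $\rho>1$ and $N=2^{q-1}\ge2$.

| | $P_k$ | $\mu_L(X,Y)$ | $w_L$ | $f$ |
|---|---|---|---|---|
| hyperbola | $(\rho^k,\rho^{-k})$ | $\rho^{2L}Y-X$ | $(1,-\rho^{-2L})$ | $Y$ |
| parabola | $(k,k^2)$ | $L-X$ | $(2,4L)$ | $Y-2NX$ |

The reflection $p\mapsto p+\mu_L(p)w_L$ sends $P_k$ to $P_{2L-k}$. Take variables $z,H_1,\dots,H_q$ and put $p_0=P_0+z(P_1-P_0)$. For $j<q$, with $L=2^{j-1}$, define

$$G_j=\mu_L(p_{j-1})-H_j,\qquad p_j=p_{j-1}+H_jw_L.$$

Finally put $G_q=\chi(p_{q-1})-H_q$, where $\chi$ is affine, zero at $P_0$ and $P_N$, and positive at $P_1$. The objective is $f(p_{q-1})$.

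Pair $j<q$ says that $\mu_L(p_{j-1})\ge0$ and that $p_j$ is $p_{j-1}$ or its reflection. By induction, $p_j$ traces the chain $P_0P_1\cdots P_{2^j}$ once, with its end segments prolonged. Each new pair cuts this chain transversally, away from its corners. So the program is regular, and $\mathcal Z$ is a polygon covering $P_0\cdots P_N$ twice.

Every edge is parametrized by $z\in[0,1]$. At a vertex with biactive pair $j$, the sum $G_j+H_j$ is the same function of $z$ on both edges. Over $P_k$, for $0<k<N$, the multipliers therefore have opposite signs, and the ratio of the positive one to the modulus of the negative one is

$$\frac{f(P_{k-1})-f(P_k)}{f(P_k)-f(P_{k+1})}.$$

On the hyperbola this ratio is $\rho$, so $\Delta=\rho^{N-1}$. If $\rho>\kappa$, Algorithm 1 started over $P_0$ makes $N-1=\log\Delta/\log\rho$ pivots. Letting $\rho\downarrow\kappa$ shows that Theorem 2 is sharp, including its constant.

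On the parabola the ratio exceeds one, and with $\chi=NX-Y$ the data have $O(q)$ bits each. For $\kappa\le1$ the algorithm makes $2^{q-1}-1$ pivots.

### 4.3 The Threshold

**Theorem 3** *Fix a rational $\kappa\ge0$.*

*(a) If $\kappa>1$, then $\mathrm{Stat}(A_\kappa)$ and $\mathrm{Stat}(C_\kappa)$ are solvable in polynomial time.*

*(b) If $\kappa\le1$, both are SOPL-complete, and so is $\mathrm{Stat}(\mathbb R^2_+)$. Hardness holds for regular programs with a linear objective.*

Part (b) includes S-, M- and C-stationarity. For the hardness proof we build a feasible curve on which the objective is monotone and has a slightly convex kink at every vertex, except where the curve turns back. We describe the construction first.

**The graph.** Take an instance of Sink-of-Potential-Line whose potential $\ell\ge0$ increases by one along arcs, and call $\ell$ the *level*. Following the mirror construction of [7], add a reversed copy, with the copy of a node $a$ at level $-1-\ell(a)$. Join the copy of each source $a$ to $a$ by a path of new nodes, one on each intermediate level.

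In the new graph, every *end* (a node with exactly one neighbor) is an original sink or the copy of one. The given source $a^0$ now has two neighbors. After shifting and padding, nodes lie in $\{0,1\}^\nu$ and levels in $\{1,\dots,2^\nu-1\}$, with $\nu\ge2$. The circuits $\mathrm{succ}$ and $\mathrm{pred}$ return their argument when the neighbor is missing. For $r\in\{0,1\}$, let $\mathrm{val}_r(a)=1$ if $a$ is non-isolated and $\ell(a)\equiv r\pmod2$, and $\mathrm{val}_r(a)=0$ otherwise.

**The network.** A *unit* computes $[s]^+=\max(s,0)$, where the *argument* $s$ is affine in the inputs and in earlier units. Absolute values and minima can be computed with units. We extend Boolean circuits to inputs in $[0,1]$ by using $1-\alpha$ for negation and $[\alpha+\beta-1]^+$ for conjunction. Their values stay in $[0,1]$.

The inputs are a time $z$ and two registers $y^0,y^1\in\mathbb R^\nu$, which will be rewritten alternately, as in [19]. Put $\bar z=10\cdot2^\nu$ and $r'=1-r$. There are five groups of units.

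*Clock units* compute $d_c(z)=\operatorname{dist}(z,c+20\mathbb Z)$ for $z\in[-1,\bar z+1]$ and integers $-3\le c\le15$. To do so, start from $w=z-c+20$, apply $w\mapsto|w-20\cdot2^j|$ for $j=\nu-1,\dots,0$, and output $10-|w-10|$.

*Rounding units* compute $\hat y^r_i=[1-[2-3y^r_i]^+]^+$. A register is *stable* if each coordinate is at most $1/5$ or at least $4/5$. Its rounding is then Boolean and locally constant.

*Logic units* apply the circuits $\mathrm{succ}$, $\mathrm{pred}$, $\ell$ and $\mathrm{val}_r$ to $\hat y^r$. The level is assembled linearly from its bits.

*Write units* reading register $r$ compute, coordinatewise,

$$\begin{aligned}W^r_0&=[\,6-d_{10r}(z)-7(1-\hat y^r)\,]^+,\\ W^r_+&=[\,3-d_{10r+3}(z)-7(1-\mathrm{succ}(\hat y^r))\,]^+,\\ W^r_-&=[\,3-d_{10r-3}(z)-7(1-\mathrm{pred}(\hat y^r))\,]^+.\end{aligned}$$

They define the output $Y=(Y^0,Y^1)$ by $Y^r(z,y)=W_0^r+W_+^{r'}+W_-^{r'}$.

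*Test units* compute

$$\begin{aligned}E_r&=\sum_i[\min(y_i^r,1-y_i^r)]^++1-\mathrm{val}_r(\hat y^r)+[\,|z-10\ell(\hat y^r)|-9\,]^+,\\ E_r'&=\|\hat y^{r'}-\mathrm{succ}(\hat y^r)\|_1,\end{aligned}$$

and the output

$$\begin{aligned}T(z,y)={}&\tfrac1{10}-[-z]^+-[z-\bar z]^+\\&-\sum_{r=0,1}\Big(\big[E_r-B[d_{10r}(z)-7]^+\big]^++\big[E_r'-B[d_{10r+5}(z)-2]^+\big]^+\Big).\end{aligned}$$

Here $B=\bar z+\nu+2$, which bounds $E_r$ and $E_r'$ for $z\in[-1,\bar z+1]$. The network has polynomial size, and its coefficients are integers except for the constant $1/10$. The appendix proves the following lemma.

**Lemma 3** *Assume $T(z,y)\ge-1/10$. Let $k$ be an integer nearest to $z/10$, and let $r=k\bmod2$.*

*(a) We have $z\in[-1,\bar z+1]$. If a register is not stable, all write units reading it have arguments at most $-1$.*

*(b) Register $r$ is stable, and $a=\hat y^r$ is a non-isolated node of level $k$.*

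*(c) If $a$ is not an end, then $T(z,Y(z,y))=1/10$.*

*Furthermore, $T=1/10$ when $z=10\ell(a^0)$, $y^r=6a^0$ and $y^{r'}=0$.*

***Proof of Theorem 3*** (a) Run Algorithm 1, checking boundedness and MPCC-LICQ on each visited edge. A failed check gives a certificate. The proof of Theorem 2 involves only visited edges, so the number of pivots is polynomial. Finally, $A_\kappa\subseteq C_\kappa$.

(b) Since $\mathbb R_+^2\subseteq A_\kappa\subseteq C_\kappa\subseteq C_1$, it suffices to prove membership for $\mathbb R_+^2$ and hardness for $C_1$.

*Membership.* Call a branch *proper* if it is a bounded segment on which MPCC-LICQ holds and $f$ is strictly monotone. This can be tested in polynomial time. A non-empty branch that is not proper gives an output: either a certificate, or a minimizer in its relative interior.

So assume that the given point lies on a proper branch $e_0$. As nodes, take the proper branches $e$ with $\min_ef\le\min_{e_0}f$. Draw an arc $e\to e'$ when the endpoint minimizing $f$ on $e$ maximizes $f$ on $e'$. In- and out-degrees are at most one, and $e_0$ has no predecessor. The numbers $-\min_ef$ are rationals of polynomial size, so scaling and rounding turns them into an integer potential.

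Suppose a node $e$ has no successor, and consider the other branch at its minimizing endpoint. Either that branch is not proper, or the same vertex minimizes $f$ on it and is S-stationary. Both cases give an output.

*Hardness, Step 1: the program.* Let $\xi_1,\dots,\xi_{q-1}$ be the units, numbered by groups in the order clock, write, rounding, logic, test, and in order of evaluation within each group. Close the loop by replacing the input $y$ with the sums of write units that define $Y$. The arguments and the output $T$ become affine functions $s_j(x)$ and $\tilde T(x)$ of $x=(z,\xi_1,\dots,\xi_q)$. For a small $\omega>0$, set

$$\begin{gathered}H_j=\xi_j\ \ (j\le q),\qquad G_j=\xi_j-s_j(x)-\omega^j\ \ (j<q),\qquad G_q=\tilde T(x)+\omega^q-\xi_q,\\ f(x)=-z+\sum_{j<q}\omega^j\xi_j.\end{gathered}$$

Pair $j<q$ says that $\xi_j=[s_j+\omega^j]^+$. Pair $q$ forces $\tilde T+\omega^q\ge0$. Circuits are written as complementarity systems in this way in [16], and geometrically decreasing weights go back to [14].

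If the rounding and logic values read by the write units are replaced by constants, each unit depends only on $z$ and on units of smaller index. We call this a *frozen network*. The original network and the frozen ones are acyclic. Hence there is an integer $\Lambda$ of polynomial size such that, in all of them, errors of at most $\sigma$ in the inputs, frozen constants and units change every argument, unit and output by at most $\Lambda\sigma$. We take $\omega$ of polynomial size with $100\Lambda^3\omega<1$.

Let $x$ be feasible, with register contents $y$. Evaluating the unperturbed network at $(z,y)$ gives

$$\|y-Y(z,y)\|_\infty\le\Lambda\omega,\qquad|\tilde T(x)-T(z,y)|\le\Lambda\omega. \tag{7}$$

Thus Lemma 3 applies at every feasible point.

*Step 2: regularity.* On $\mathcal Z$, the time $z$ is bounded and $0\le Y\le12$. By (7), $y$ is bounded, and therefore so is $x$.

Suppose that MPCC-LICQ fails at a feasible point. Then the active gradients satisfy a non-trivial relation with integer coefficients of polynomial size, independent of $\omega$. The relation involves some $\nabla G_j$, because the $\nabla H_j$ are independent. The same combination of the active functions is constant in $x$ and equals zero. So $\omega$ is a root of a non-zero polynomial whose coefficients lie in $\frac1{10}\mathbb Z$ and have polynomial size. Cauchy's lower bound on non-zero roots excludes this for a small enough $\omega$ of polynomial size.

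*Step 3: a feasible point.* Put $z=10\ell(a^0)$ and $r=\ell(a^0)\bmod2$. The perturbed rounding and logic units take the same values on all stable register contents that round to $a^0$. Freeze the write units reading $r$ at these values, freeze those reading $r'$ at zero, and evaluate with the perturbations.

The resulting $(y^r,y^{r'})$ is within $\Lambda^2\omega$ of $(6a^0,0)$. So register $r$ reproduces the frozen values. Since $d_{10r'}(z)=10$, the write units reading $r'$ vanish with either their frozen or their true inputs. All unit equations therefore hold, and $\tilde T>0$ by the last assertion of Lemma 3. Setting $\xi_q=0$ gives a feasible point in polynomial time.

*Step 4: pair $q$ is biactive at every $C_1$-stationary point.* Let $x^*$ be feasible, with pair $q$ not biactive. Freeze the perturbed network at its values at $x^*$ and let $z$ vary near $z^*$, keeping pair $q$ on its branch. This defines a continuous piecewise affine curve $x(z)$ through $x^*$.

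The curve is feasible. A register that is stable at $x^*$ has constant rounding and logic values near $x^*$. The write units reading any other register vanish near $x^*$ by Lemma 3(a), frozen or not. Along the curve, the slopes of $f$ are at most $-1+2\Lambda\omega<0$. If $x^*$ is not a vertex, it is therefore not W-stationary.

Otherwise exactly one pair $j<q$ is biactive. All other units have non-zero perturbed arguments and act affinely near $x^*$. Hence $s:=s_j+\omega^j$ is affine in $z$ along the curve. It is not constant, because vertices are isolated. For $j<l<q$, the unit $\xi_l$ is an affine function of $z$ plus $\gamma_l[s]^+$, with $|\gamma_l|\le\Lambda$. Thus, for some $\alpha$,

$$f(x(z))=f(x^*)+\alpha s+\gamma[s]^+,\qquad\gamma=\omega^j+\sum_{j<l<q}\gamma_l\omega^l>0.$$

Since $G_j=[-s]^+$ and $H_j=[s]^+$, Lemma 2 gives $(\lambda_j^G,\lambda_j^H)=(-\alpha,\alpha+\gamma)$. One component is negative, because $f$ decreases along the curve, and their sum is positive. So the multiplier is not in $C_1$.

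*Step 5: decoding.* At a $C_1$-stationary point, Step 4 gives $\tilde T=-\omega^q<0$. Let $a$ be the node from Lemma 3(b). If $a$ were not an end, Lemma 3(c) and (7) would give $\tilde T\ge1/10-\Lambda^2\omega-\Lambda\omega>0$. So $a$ is an end, and it yields a sink of the original graph. □

### 4.4 The Cost of One Approximate Sub-Problem

**Corollary 1** *Fix $\theta$ and $\bar\kappa<1$. Given a regular program (3) with rational data and a linear objective, one can compute in polynomial time a number $\sigma>0$ with the following property. If*

$$\kappa\le\bar\kappa,\qquad t_2\le\sigma,\qquad0<\bar t\le\sigma,\qquad\epsilon\le\sigma\bar t,$$

*then any rational $\epsilon$-KKT point of $(R_{t,\bar t})$ can be converted in polynomial time into a $C_1$-stationary point. A polynomial algorithm producing such points from a feasible start would therefore solve every problem of SOPL in polynomial time.*

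***Proof*** Below, $N$ stands for various bounds of the form $2^{\mathrm{poly}}$ in the input size, all independent of $\sigma$. By Farkas' lemma and Cramer's rule, there is $\gamma=1/N$ with the following property. For any set $J$ of the functions $G_i,H_i$, the system "$G,H\ge0$, and $\psi=0$ for $\psi\in J$" is solvable whenever it is solvable with error $\gamma$.

Let $J$ consist of the functions that are at most $\gamma$ at the given point. For $2\sigma\le\gamma$, all functions are at least $-\gamma$ there, and $J$ meets every pair by Lemma 1. Linear programming then finds $x^*\in\mathcal Z$ at which the functions in $J$ vanish. Their gradients are independent by MPCC-LICQ. By (5),

$$\Big\|\nabla f-\sum_{\psi\in J}\lambda_\psi\nabla\psi\Big\|\le N\sigma(1+\|\lambda_J\|).$$

For small $\sigma$, independence gives $\|\lambda_J\|\le N$, so the residual is at most $N\sigma$.

The distance from $\nabla f$ to the span of these gradients is either zero or at least $1/N$. Hence $\nabla f$ lies in the span, with a multiplier $\lambda^*$ supported on $J$, of polynomial size and within $N\sigma$ of $\lambda$. By Lemma 1(b), each pair of components of $\lambda^*$ is within $N\sigma$ of $C_1$. This distance is again either zero or at least $1/N$. So $x^*$ is $C_1$-stationary for a suitable $\sigma=2^{-\mathrm{poly}}$, and Theorem 3 gives the last claim. □

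## 5 Concluding Remarks

On regular programs with one degree of freedom, the ratio of the two biactive multipliers is a ratio of determinants. For a convex objective, this makes $A_\kappa$- and $C_\kappa$-stationarity easy to reach when $\kappa>1$. The guarantees of the butterfly in Theorem 1 all lie on the hard side. Two of them sit exactly at the threshold: that of the exact scheme with $\kappa=1$, and that of the inexact scheme with a tolerance fixed in advance.

Two questions remain open. Our potential argument does not cover two degrees of freedom, and we do not know whether the threshold persists there. Also, our hard instances are parametric linear complementarity problems whose matrix has a diagonal entry $-1$. We do not know whether, for P-matrices, the case $\kappa\le1$ is as hard as solving the complementarity problem itself.

# Appendix

## 6 Proof of Lemma 3

Every term subtracted in $T$ is non-negative, so each is at most $1/5$. In particular $z\in[-1,\bar z+1]$ and the clock is exact. We omit the argument $z$ of $d_c$. For either register $i\in\{0,1\}$, two facts follow.

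- If $d_{10i}\le7$, then $E_i\le1/5$. So register $i$ is stable, $\mathrm{val}_i(\hat y^i)=1$ and $|z-10\ell(\hat y^i)|<10$.
- If $d_{10i+5}\le2$, the first fact applies to both registers. Then $E_i'$ is an integer at most $1/5$, so $\hat y^{1-i}=\mathrm{succ}(\hat y^i)$. The two nodes have levels of different parity, so they are joined by an arc.

(a) If register $i$ is not stable, then $d_{10i}>7$. Since $d_{10i\pm3}\ge d_{10i}-3$, every write unit reading it has argument at most $6-d_{10i}<-1$.

(b) We have $d_{10r}\le5$, so the first fact applies to $r$. Then $\ell(a)\equiv k\pmod2$ and $|10\ell(a)-10k|<15$, which gives $\ell(a)=k$.

(c) Suppose $z=10k+\tau$ with $0\le\tau\le5$, and let $b=\mathrm{succ}(a)$. Then

$$W_0^r=(6-\tau)a,\qquad W_+^r=(3-|\tau-3|)b,\qquad W_-^r=W_+^{r'}=0.$$

The arguments of $W_0^{r'}$ and $W_-^{r'}$ are at most $\tau-4$. If $\tau\ge3$, the second fact gives $\hat y^{r'}=b$. So in all cases $W_0^{r'}=[\tau-4]^+b$ and $W_-^{r'}=[\tau-4]^+a$. Therefore $Y^r=\alpha a$ and $Y^{r'}=\beta b$, where $\alpha\ge2$ always, and $\beta\ge2$ if $\tau\ge2$.

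Now evaluate $T$ at $(z,Y)$. The range terms vanish because $1\le k\le2^\nu-1$, and $E_r=0$. The term containing $E'_{r'}$ vanishes because $d_{10r'+5}=5+\tau$. In each of the terms containing $E_{r'}$ and $E_r'$, the subtracted quantity is $B[3-\tau]^+$. If $\tau\le2$, this is at least $B$ and both terms vanish. If $\tau\ge2$, then $E_{r'}=E_r'=0$, because $\beta\ge2$ and $b$ is a non-isolated node of level $k+1$. Hence $T(z,Y)=1/10$.

For $z=10k-\tau$, take $b=\mathrm{pred}(a)$. The same computation applies with $W_+$ and $W_-$ exchanged, and with $E_r'$ and $E'_{r'}$ exchanged.

The last assertion of the lemma is the evaluation of $T$ above with $a=a^0$, $\tau=0$, $\alpha=6$ and $\beta=0$. □
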